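# When Is Superposition Visible? The Exact Power of Rotation Tests for Concept Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation tests have been proposed to check that an embedding space contains concepts before those concepts are interpreted. It has not been known how much data such a test needs, which statistic it should use, or what a rejection certifies. We answer these questions for $m\gg d$ independent concepts stored in random directions of a noisy $d$-dimensional embedding, with about $s\ge d^{1/2+\varepsilon}$ active at a time. We derive the asymptotic likelihood ratio of the normalized embeddings, and with it the exact optimal power over all tests. The critical sample size is of order $ms/d^{3/2}$ for on–off concepts and $ms^2/d^2$ for signed concepts. A polynomial of the pairwise cosines attains the optimum. A randomized whitening step makes this test exactly valid for every centered elliptical null, and costs no power when the sample size is much larger than $d\log d$. Finally, a rejection does not certify extracted concepts: over a diverging range of sample sizes, rotation invariance is reliably rejected while every estimated direction is asymptotically orthogonal to every true concept.

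## 1 Introduction

Embeddings from models such as CLIP are often explained as sums of concept directions. A decomposition algorithm returns directions even when its input is noise, so these explanations need a statistical check. Zhao, Li, Sala and Rohe [1] propose one. They take noise to be rotation invariant, rotate each embedding independently to simulate the null, and compare kurtosis and Varimax statistics with their simulated values. After a rejection, they extract concepts by Varimax rotation [2].

Their theory for the test concerns the null. The alternative of most interest in interpretability is *superposition* [3], in which concepts outnumber dimensions. Adding many concepts in unrelated directions pushes the distribution back toward rotation invariance, so it is unclear when the test can see them.

The closest optimality results are of two kinds. Work on spherical uniformity treats alternatives with one preferred axis [4]. Work on spiked cumulants treats one non-Gaussian direction, for which about $d$ samples are needed statistically and about $d^2$ are needed by low-degree methods [5, 6]. Neither covers a hidden structure with more components than dimensions.

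We find the **exact asymptotic power envelope under superposition** and a statistic that attains it in $O(n^2d)$ time from $n$ embeddings. The computational gap of the one-direction problem therefore disappears. A different gap appears, between detecting concepts and finding any one of them.

| Activations | Critical $n$ for detection | No concept is recoverable if |
|---|---|---|
| On–off | $ms/d^{3/2}$ | $n=o(m)$ |
| Signed | $ms^2/d^2$ | $n=o(m)$ |

*Table 1: Sample sizes when $d^{1/2+\varepsilon}\le s\ll d\ll m$. The theorems also cover larger $s$.*

The paper proceeds as follows.

- Section 2 defines the model and gives the likelihood ratio, the optimal power, and a guarantee for arbitrary dictionaries.
- Section 3 removes the assumption that the covariance is known.
- Section 4 separates detection from recovery.
- The appendix contains related work, the optimal power for very sparse concepts, and all proofs.

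## 2 Hypothesis Test for Concepts in Superposition

All limits are as $d\to\infty$, with the other parameters depending on $d$. We write $\sigma$ for the uniform law on the unit sphere of $\mathbb R^d$ and $\Phi$ for the standard normal distribution function. For a signed measure, $\|\cdot\|$ is the total variation norm.

### 2.1 Modeling Concept Structure

**Definition 1 (Concept model).** A dictionary is a list of unit vectors $a_1,\dots,a_m\in\mathbb R^d$. An embedding is
$$x=\sum_{j=1}^m z_ja_j+\xi,\qquad \xi\sim\mathcal N\Big(0,\;I-\sum_jv_ja_ja_j^\top\Big).$$
The activations $z_j$ have mean zero and variances $v_j$, and $z_1,\dots,z_m,\xi$ are independent. The dictionary is *feasible* if $\sum_jv_ja_ja_j^\top\preceq I$. For an infeasible dictionary we take $\xi\sim\mathcal N(0,I)$.

A feasible dictionary gives $\operatorname{Cov}(x)=I$. Every sum of independent concepts and independent Gaussian noise has this form after centering and whitening.

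**Assumption 1.** There are constants $\beta\in(0,1)$, $\varepsilon\in(0,1/4]$ and $C_0$ such that:

1. $m/d\to\infty$ and $d^{1/2+\varepsilon}\le s\le m\le d^{C_0}$;
2. $z_j^2\le C_0d/s$, $v_j\le C_0d/m$, and $\sum_jv_j\le\beta d$;
3. either $t=3$, or $t=4$ and $\mathbb Ez_j^3=0$ for all $j$.

The activations need not be identically distributed. Let $\kappa_j$ be the $t$-th cumulant of $z_j$, and put
$$\theta=\frac{n\sum_j\kappa_j^2}{\sqrt{2\,t!\,d^t}},\qquad n_*=\frac{m\,s^{t-2}}{d^{t/2}}.\tag{1}$$
Assumption 1 gives $\kappa_j^2=O\big(d^{t/2}/(mn_*)\big)$, so $\theta=O(n/n_*)$. In the next two examples $p=s/m\le1/6$ and $v_j=\beta d/m$. Thus $s$ concepts are active on average, and concepts explain a fraction $\beta$ of the variance.

**Example 1 (On–off concepts).** Let $z_j$ be a multiple of a centered Bernoulli$(p)$ variable. With $t=3$,
$$\theta=\frac{\beta^3(1-2p)^2}{\sqrt{12}\,(1-p)}\cdot\frac{n\,d^{3/2}}{ms}.$$

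**Example 2 (Signed concepts).** Let $z_j=\pm\sqrt{\beta d/s}$ with probability $p/2$ each, and $z_j=0$ otherwise. With $t=4$,
$$\theta=\frac{\beta^4(1-3p)^2}{\sqrt{48}}\cdot\frac{n\,d^2}{ms^2}.$$

### 2.2 The Rotation-Invariant Null

Under the alternative $\mathbb P_1$, one dictionary is drawn from $\sigma^{\otimes m}$ and is used to generate $n$ independent embeddings. The null says that the embeddings are i.i.d. and rotation invariant, with any law on $(0,\infty)$ for their norms.

One member of the null will be important. Under $\mathbb P_0$, *each embedding uses its own independent dictionary*. A single embedding has the same law under $\mathbb P_0$ and $\mathbb P_1$. The two differ only in whether concepts are shared.

Let $u_i=x_i/|x_i|$ be the normalized embeddings, which are what cosine similarity uses. Under every null they have law $\sigma^{\otimes n}$.

### 2.3 Test Statistics

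Let $\phi_k$ be the degree-$k$ Gegenbauer polynomial of the sphere, scaled so that $\phi_k(1)=1$. In particular,
$$\phi_3(c)=\frac{(d+2)c^3-3c}{d-1},\qquad \phi_4(c)=\frac{(d+2)(d+4)c^4-6(d+2)c^2+3}{d^2-1}.$$
Let $D_k=(1+O(1/d))\,d^k/k!$ be the dimension of the space of spherical harmonics of degree $k$, and let $N=\binom n2$. Define
$$T=\sqrt{\frac{D_t}{N}}\sum_{i<i'}\phi_t(\langle u_i,u_{i'}\rangle),\qquad Q=\sum_{i<i'}|x_i|^t|x_{i'}|^t\,\phi_t(\langle u_i,u_{i'}\rangle).$$
The statistic $T$ belongs to Giné's Sobolev family [7], and $Q$ is its unnormalized version. Neither requires knowledge of $m$, $s$ or $\beta$.

### 2.4 Test Procedure and Results

We keep the resampling scheme of [1] and change the statistic.

**Algorithm 1 (Rotation test).**

1. Compute $T$ or $Q$ from the data.
2. Repeat $N_{\rm res}$ times: apply an independent uniform rotation to each embedding and recompute the statistic.
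3. If $b$ resampled values are at least the observed value, return the p-value $(1+b)/(1+N_{\rm res})$.

The p-value is valid by exchangeability. Our main theorem shows that $T$ asymptotically carries all the evidence in the normalized embeddings.

**Theorem 1 (Likelihood ratio and optimal power).** *Suppose Assumption 1 holds, $n\to\infty$ and $n=O(n_*)$. Let $L$ be the density of $(u_1,\dots,u_n)$ under $\mathbb P_1$ relative to $\sigma^{\otimes n}$. Under the null,*
$$T\Rightarrow\mathcal N(0,1),\qquad \log L=\theta T-\theta^2/2+o_P(1).$$
*Under $\mathbb P_1$, $T-\theta\Rightarrow\mathcal N(0,1)$. Every level-$\alpha$ test based on the normalized embeddings has power at most*
$$\Phi\big(\theta-\Phi^{-1}(1-\alpha)\big)+o(1).\tag{2}$$
*Algorithm 1 with $T$ and $N_{\rm res}\to\infty$ attains (2).*

Access to the norms does not change the order of the threshold. For leptokurtic concepts with $m\le d^2/12$, neither does an adversarial dictionary.

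**Theorem 2 (Unnormalized data and arbitrary dictionaries).** *Suppose Assumption 1 holds and $n\to\infty$. Fix $N_{\rm res}\ge1/\alpha$.*

*(a) If $n=O(n_*)$, then $\|\mathbb P_1-\mathbb P_0\|\le C\theta+o(1)$. So if $n=o(n_*)$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

*(b) If $\theta\to\infty$, the power of Algorithm 1 with $Q$ tends to one under $\mathbb P_1$.*

*(c) If $\theta\to\infty$, $t=4$, all $\kappa_j\ge0$ and $m\le d^2/12$, this power tends to one uniformly over all feasible dictionaries.*

Part (a) covers every valid test built from singular vectors, Varimax or a sparse autoencoder, whatever its running time. In Example 2 with $m\le d^2/12$, parts (a) and (c) identify $ms^2/d^2$ as the minimax sample size.

**Idea of the proof.** We pass from $\mathbb P_0$ to $\mathbb P_1$ by making one concept shared at a time. In total variation, each step acts on the Gaussian noise as the same differential operator, with effect $O(1/m)$ and error $o(1/m)$. Convolution with the other concepts cannot enlarge that error. Summing the steps gives Theorem 2(a). Expanding to every fixed order gives the Hermite series of $e^{\theta T-\theta^2/2}$. The argument never needs the second moment of the full likelihood ratio.

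## 3 Removing an Unknown Covariance

An elliptical cloud is rotation sensitive but contains no concepts. This is why [1] works with singular vectors. Their validity statement assumes independent rows, however, and the rows of a singular vector matrix are dependent. We give a whitening step that restores independence exactly.

### 3.1 Method Overview

**Algorithm 2 (Randomized whitening).** The input is $n\ge2d+1$ vectors $x_i$, any $d$ of which are linearly independent.

1. Draw $\Omega$ from $\{\Omega\succ0:\operatorname{tr}\Omega=d\}$ with density proportional to
$$\det(\Omega)^{(n-d-1)/2}\prod_i(x_i^\top\Omega x_i)^{-d/2}.\tag{3}$$
2. Draw a uniform orthogonal matrix $O$.
3. Return $u_i'=O\Omega^{1/2}x_i/|\Omega^{1/2}x_i|$.

The density (3) is a posterior for Tyler's angular Gaussian model [8]. The next proposition is an instance of resampling along group orbits, as in Liu and Wu [9].

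**Proposition 1 (Exact validity).** *The function (3) is integrable. The conditional law of $u'$ is unchanged when each $x_i$ is replaced by $c_iGx_i$, for any invertible $G$ and any $c_i>0$. If the input is $u\sim\sigma^{\otimes n}$, then $(u,u')$ is exchangeable. Hence $u'\sim\sigma^{\otimes n}$ under every centered elliptical null.*

### 3.2 Power after Whitening

**Theorem 3 (An unknown covariance costs no power).** *In the setting of Theorem 1, suppose also that $n/(d\log d)\to\infty$. Apply Algorithm 2 to the observations $c_iGx_i$, where $G$ and the $c_i$ are unknown. Then $T(u')-T(u)\to0$ in probability under both the null and $\mathbb P_1$. The resulting test attains (2).*

Some condition on $n$ is necessary. When $n\le d$, any linearly independent sample can be mapped linearly to any other, so invariant tests are trivial.

## 4 Theoretical Results: Detection without Recovery

It is tempting to read a small p-value as support for the directions extracted afterward. Under superposition, that inference can fail for every extraction method.

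**Theorem 4 (Recovery lower bound).** *Suppose Assumption 1 holds, together with one of the following:*

*(i) $n=o(m)$;*

*(ii) $s/d$ is bounded away from zero and $n=o(m^2s^{t-2}/d^{t-1})$.*

*Let any procedure return polynomially many unit vectors $\hat a_l$ from the data. Under $\mathbb P_1$, $\max_{j,l}|\langle\hat a_l,a_j\rangle|\to0$ in probability.*

When $s=o(d)$, the bound in (i) exceeds $n_*$ by the diverging factor $d^{t/2}/s^{t-2}$. The bound in (ii) exceeds $n_*$ by the diverging factor $m/d^{t/2-1}$. Both examples therefore have a window in which Theorem 2(b) and Theorem 4 hold together.

For instance, take on–off concepts with $m=d^2$ and $s=d^{3/4}$. For $d^{5/4}\ll n\ll d^2$, the rotation test rejects with probability tending to one. Yet every Varimax axis, and every direction of a polynomial-size autoencoder, is asymptotically orthogonal to every concept.

## 5 Conclusion

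For independent concepts in random superposition, testing rotation invariance reduces asymptotically to testing the mean of one normal variable. That mean is given by (1), and the variable is a cubic or quartic function of pairwise cosines. A rejection is evidence of shared structure. Individual directions need separate validation.

**Limitations.** We assume independent bounded activations, a known center, and Gaussian noise carrying a fixed positive fraction of the variance. The constant in (2) is for normalized embeddings and for power averaged over the dictionary. With norms or worst-case dictionaries, we determine only the order of the threshold. Appendix D treats $s\le d^{1/2-\varepsilon}$ in Example 2 when $ms\gg d^2$, but the window around $s=\sqrt d$ remains open. We do not analyze the cost of sampling from (3), and we report no experiments.

## A Glossary

| Symbol | Meaning |
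|---|---|
| $\gamma_\eta$ | Law of i.i.d. $\mathcal N(0,\eta)$ entries, on $\mathbb R^d$ or $\mathbb R^{n\times d}$ |
| $\mathrm{He}_k$ | Monic Hermite polynomial for $\mathcal N(0,1)$ |
| $\zeta$ | A standard normal variable |
| $\rho$ | $\langle a,a'\rangle$ for independent $a,a'\sim\sigma$ |
| $\delta$ | $(1-\beta)/2$ |
| Negligible | $O(d^{-k})$ for every fixed $k$ |

Constants $c,C$ may depend on quantities declared fixed. All estimates are uniform over concepts and over sets of concepts.

## B Extended Related Work

**Tests of symmetry.** High-dimensional null normality of Sobolev statistics is known [10], and further tests based on pairwise inner products are studied in [11]. What is new in Theorem 1 is the likelihood ratio under superposition and the resulting optimality. Dobriban [12] gives general consistency conditions for randomization tests. Wang and Lopes [13] give an asymptotically valid test of ellipticity in high dimensions, and Soloveychik [14] tests uniformity after whitening by Tyler's estimator.

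**Latent components.** The closest model is the spiked cumulant model of [5, 6], which corresponds to one concept. The untruncated Hermite identity in Lemma 4 is standard in that literature. Auddy and Yuan [15] study estimation with $m=d$. Barman et al. [16] give a worst-case property tester for sparsity in an unknown dictionary. Barbier et al. [17] ask a related question for denoising, namely when an extensive-rank factor model behaves like a rotation-invariant one.

**Borrowed techniques.** Our replacement scheme follows Lindeberg's method and its higher-order form due to Bergström [18]. Lemma 2 is a triangular-array version of the classical link between degenerate U-statistics and Hermite polynomials [19]. Finding shared features through large inner products, as in Appendix D, is an idea from dictionary learning [20].

## C Technical Lemmas

**Lemma 1.** *The moments of $\sqrt d\rho$ converge to those of $\zeta$, and $\mathbb Ee^{d\rho^2/4}\le\sqrt2$. A random dictionary satisfies $\sum_jv_ja_ja_j^\top\preceq(1-\delta)I$ with probability at least $1-e^{-cm}$ for large $d$.*

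*Proof.* The first claims follow from $\mathbb E\rho^{2k}=(2k-1)!!/\prod_{l<k}(d+2l)$. For a unit vector $w$, the variables $v_j(\langle a_j,w\rangle^2-1/d)$ are independent and centered, with subexponential norm $O(1/m)$. By Bernstein's inequality, their sum exceeds $\delta/2$ in absolute value with probability at most $2e^{-cm}$. Take a union bound over a $1/4$-net of size $9^d$ and use $m/d\to\infty$. ∎

Call a sequence of symmetric kernels $k$ on probability spaces *admissible* if:

- $\mathbb Ek(y,Y)=0$ for all $y$, and $\mathbb Ek^2=1$;
- each moment of $k$ stays bounded;
- the operator norm of $k$ tends to zero.

For i.i.d. $Y_1,\dots,Y_n$ and a pair $e=\{i,i'\}$, write $k(e)=k(Y_i,Y_{i'})$. Define
$$W_q=N^{-q/2}\sum_{(e_1,\dots,e_q)\text{ pairwise disjoint}}k(e_1)\cdots k(e_q).$$

**Lemma 2.** *If $k$ is admissible and $n\to\infty$, then $W_1\Rightarrow\zeta$. For fixed $q$, $\mathbb EW_q^2\to q!$ and $\|W_q-\mathrm{He}_q(W_1)\|_2\to0$.*

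*Proof.* It suffices to show that $\mathbb E[W_1^bW_q^l]\to\mathbb E[\zeta^b\mathrm{He}_q(\zeta)^l]$ for all $b,l$. Expand the left side over multigraphs with $b+lq$ edges. A term vanishes if some vertex has degree one. By Hölder's inequality, the terms with fewer than $b+lq$ vertices contribute $O(1/n)$ in total.

The remaining graphs are disjoint unions of cycles. A cycle of length $r\ge3$ gives the factor $\operatorname{tr}k^r$, and $|\operatorname{tr}k^r|\le\|k\|_{\rm op}^{r-2}\to0$. So only graphs made of double edges survive. Each pairing of the edge slots that joins no two slots of the same $W_q$ contributes $1+o(1)$. By the diagram formula for Hermite polynomials, the number of these pairings is $\mathbb E[\zeta^b\mathrm{He}_q(\zeta)^l]$. ∎

Let $\partial_{a,i}$ be the derivative in direction $a$ in row $i$. With $a\sim\sigma$, define
$$\mathcal D_{ii'}=\mathbb E_a[\partial_{a,i}^t\partial_{a,i'}^t]-\mathbb E_a[\partial_{a,i}^t]\,\mathbb E_a[\partial_{a,i'}^t],\qquad\mathcal D=\sum_{i<i'}\mathcal D_{ii'},$$
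$$h(y,y')=\operatorname{Cov}_a\big(\mathrm{He}_t(\langle a,y\rangle),\mathrm{He}_t(\langle a,y'\rangle)\big).$$
The Rodrigues formula gives
$$\mathcal D_{ii'}\gamma_\eta=\eta^{-t}\,h(y_i/\sqrt\eta,\,y_{i'}/\sqrt\eta)\,\gamma_\eta.\tag{4}$$
Let $\bar h(u,u')$ be the conditional mean of $h$ under $\gamma_1\otimes\gamma_1$, given the two directions.

**Lemma 3.** *(a) We have $\|h\|_2\asymp d^{-t/2}$ and $\|\bar h-t!\,\phi_t\|_2=O(d^{-t/2-1})$. Both $h/\|h\|_2$ and $\bar h/\|\bar h\|_2$ are admissible.*

*(b) Let $\nu$ be the convolution of $\gamma_\delta$ with a rotation-invariant law on $\mathbb R^d$, and suppose $|y|^2/d\to1$ in $\nu$-probability. The image of $\mathcal D_{12}(\nu\otimes\nu)$ under normalization of both rows has density $c_\nu\bar h$, where $c_\nu\to1$.*

*Proof.* (a) The functions $\mathrm{He}_t(\langle a,\cdot\rangle)$ have mean zero and inner products $t!\langle a,a'\rangle^t$. So $h$ has mean zero in each argument, and $\|h\|_2^2=t!^2\operatorname{Var}(\rho^t)\asymp d^{-t}$.

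Both kernels commute with the orthogonal group and annihilate invariant functions. Each eigenspace with nonzero eigenvalue is therefore a sum of copies of nontrivial spherical harmonic spaces, and has dimension at least $d$. Hence the normalized operator norms are at most $d^{-1/2}$.

Let $f(c)=\mathbb E\,\mathrm{He}_t(\chi c)$, where $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^d$. Then $\bar h(u,u')=\operatorname{Cov}_a(f(\langle a,u\rangle),f(\langle a,u'\rangle))$. Write $f=\sum_k\alpha_k\sqrt{D_k}\,\phi_k$. The addition formula gives
$$\bar h=\sum_{k\ge1}\alpha_k^2\phi_k,\qquad\|\phi_k\|_2=D_k^{-1/2}.$$
As polynomials in $\sqrt d\,c$, both $f$ and $\sqrt{t!D_t}\,\phi_t$ have coefficients within $O(1/d)$ of those of $\mathrm{He}_t$. Thus $\alpha_t^2=t!+O(1/d)$ and $\alpha_{t-2}^2=O(d^{-2})$. By parity, no other $k\ge1$ occurs. This proves the estimate for $\bar h$. The moment bounds follow from Gaussian hypercontractivity for $h$, and then from Jensen's inequality for $\bar h$.

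(b) Let $\mathcal A$ be a homogeneous constant-coefficient differential operator of order $t$. Extend a smooth function $\varphi$ on the sphere homogeneously with degree zero. Since $d>t$, integration by parts produces no term at the origin. Since $\mathcal A\varphi$ is homogeneous of degree $-t$,
$$\int\varphi\,d(\mathcal A\nu)=(-1)^t\,\mathbb E_\nu|y|^{-t}\int\mathcal A\varphi\,d\sigma.$$
Apply this in each row and compare with $\gamma_1$, for which the image density is $\bar h$ by (4). This gives $c_\nu=(\mathbb E_\nu|y|^{-t}/\mathbb E_{\gamma_1}|y|^{-t})^2$. Shifting a centered Gaussian cannot increase the mass of a centered ball, so $\mathbb E_\nu|y|^{-2t}\le\mathbb E_{\gamma_\delta}|y|^{-2t}=O(d^{-t})$. Uniform integrability now gives $c_\nu\to1$. ∎

We next isolate one concept. Fix $\eta>0$. Let $F_j$ be the law of the matrix with rows
$$z_ia+\mathcal N(0,\eta I-v_jaa^\top),\qquad i=1,\dots,n.$$
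Here the $z_i$ are i.i.d. copies of the $j$-th activation, and $a\sim\sigma$ is common to all rows. Let $\bar F_j$ be the corresponding law with an independent $a$ in each row.

In Lemma 4 and the proof of Lemma 5, we divide the rows by $\sqrt\eta$. Write $z,v,\kappa$ for the rescaled activation, variance and cumulant. Then $z^2\le B:=C_0d/(\eta s)$ and $v\to0$. Let $\ell_z$ be the density of $\mathcal N(z,1-v)$ relative to $\mathcal N(0,1)$. For $R\le\infty$, put
$$\mathcal E_R=\Big\{\sum_iz_i^2\le R\Big\},\qquad f_{a,R}(y)=\mathbb E\Big[\mathbf 1_{\mathcal E_R}\prod_i\ell_{z_i}(\langle a,y_i\rangle)\Big].$$
Finally, expand $\mathbb E\ell_z=\sum_k\mu_k\mathrm{He}_k/k!$ and set $K(x)=\sum_{k\ge1}\mu_k^2x^k/k!$.

**Lemma 4.** *We have $\mu_1=\dots=\mu_{t-1}=0$ and $\mu_t=\kappa$. The inner product of $f_{a,R}$ and $f_{a',R}$ in $L^2(\gamma_1)$ is a function $\Psi_R(\rho)$. For large $d$ and every $n$:*

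*(a) $0\le\Psi_R(\rho)\le\Psi_\infty(\rho)=(1+K(\rho))^n$.*

*(b) $\Psi_R(\rho)\le\exp(nv^2\rho^2+2R|\rho|)$.*

*(c) For fixed $M$ and $0\le x\le\min(1,Ms/d)$, $\;nK(x)\le C\,(n/n_*)\,(\sqrt d\,x)^t/m$.*

*(d) $\Pr(\mathcal E_R^c)\le\exp((2nv-R)/B)$.*

*Proof.* The generating function $\sum_k\mu_kx^k/k!$ equals $e^{-vx^2/2}\,\mathbb Ee^{xz}$, which gives the first claim. For standard normals $w,w'$ with correlation $\rho$, Mehler's formula gives
$$\mathbb E\,\ell_z(w)\ell_{z'}(w')=\frac1{\sqrt{1-v^2\rho^2}}\exp\frac{2\rho zz'-v\rho^2(z^2+z'^2)}{2(1-v^2\rho^2)}.\tag{5}$$
This is positive, and its mean over $z,z'$ is $1+K(\rho)$ by Hermite orthogonality. That proves (a). When $v^2\le1/2$, (5) is at most $\exp(v^2\rho^2+|\rho|(z^2+z'^2))$, which proves (b).

The generating function also gives $|\mu_k|\le\mathbb E(|z|+\sqrt v|\zeta|)^k$. Hence, for $k\ge t$,
$$\mu_k^2/k!\le C^k\big[(d/m)^2(d/s)^{k-2}/k!+(d/m)^k\big].$$
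Sum over $k\ge t$, using $s\le m$ and $d/m\to0$. This gives $K(x)\le C(d/m)^2(d/s)^{t-2}x^t$, which is (c). Part (d) follows from $\mathbb Ee^{z^2/B}\le e^{2v/B}$. ∎

**Lemma 5 (Sharing one concept).** *Let $\omega_j=\kappa_j^2/t!^2$. If $n=O(n_*)$, then for every fixed $\eta>0$,*
$$\|F_j-\bar F_j-\omega_j\mathcal D\gamma_\eta\|=o(1/m),\qquad\|\omega_j\mathcal D\gamma_\eta\|=O(1/m).$$

*Proof.* The terms (4) for distinct pairs are orthogonal. The second bound therefore follows from Lemma 3 and
$$\omega_j\,n\,d^{-t/2}=O(1/m).\tag{6}$$
For the first bound, rescale to $\eta=1$. Let $f=\mathbb E_af_{a,\infty}$ be the density of $F_j$, and let $\tilde f=\mathbb E_af_{a,R}$.

*Step 1: truncation.* We choose $R$ so that $\Pr(\mathcal E_R^c)$ is negligible and
$$\Psi_R(\rho)\le e^{d\rho^2/8}\quad\text{for all }|\rho|\le1.\tag{7}$$
In the range of Lemma 4(c), we have $nK(|\rho|)\le C(d/m)\,d\rho^2$, so (7) holds there for every $R$. By passing to subsequences, it is enough to consider two cases.

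If $s/d$ is bounded away from zero, that range covers all $|\rho|\le1$ for a suitable $M$. We take $R=\infty$.

If $s/d\to0$, we take $R=s/32$. Here $nv=O((s/\sqrt d)^{t-2})=O(s^2/d)=o(s)$, so Lemma 4(d) gives $\Pr(\mathcal E_R^c)\le e^{-cs^2/d}$. For $|\rho|>s/d$, Lemma 4(b) gives $\log\Psi_R(\rho)\le o(d)\rho^2+d\rho^2/16$. This proves (7).

*Step 2: approximation by a polynomial.* Put $\rho_0=d^{-1/2+\varepsilon}$. By Lemma 4(c),
$$nK(\rho_0)\le Cd^{t\varepsilon}/m\to0.\tag{8}$$
Write $(1+K(x))^n=\sum_kw_kx^k$. Then $w_k\ge0$ and $\sum_kw_k\rho_0^k\le2$. Fix $k_0$, and let $f_0$ be the orthogonal projection of $f$ onto polynomials of degree at most $k_0$. Hermite orthogonality gives
$$\|f_0\|_2^2=\sum_{k\le k_0}w_k\,\mathbb E\rho^k=O(1).$$
For $|\rho|\le\rho_0$,
$$\Psi_R(\rho)\le\sum_{k\le k_0}w_k\rho^k+2(|\rho|/\rho_0)^{k_0+1}.$$
The region $|\rho|>\rho_0$ contributes negligibly to the mean of either side, by (7) and Lemma 1. Therefore
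$$\|\tilde f\|_2^2=\mathbb E\Psi_R(\rho)\le\|f_0\|_2^2+O(d^{-\varepsilon k_0}).$$
Also $\langle\tilde f,f_0\rangle=\|f_0\|_2^2-\mathbb E[\mathbf 1_{\mathcal E_R^c}f_0(Y)]$, where $Y\sim F_j$. The last term is negligible by Cauchy–Schwarz, because $|f_0(y)|\le C(nd)^{k_0}(1+|y|)^{k_0}$ and $n$ is polynomial in $d$. Hence $\|\tilde f-f_0\|_2^2=O(d^{-\varepsilon k_0})$. Since $\|f-\tilde f\|_1=\Pr(\mathcal E_R^c)$, any fixed $k_0>2C_0/\varepsilon+2t$ gives
$$\|f-f_0\|_1=o(1/m).$$

*Step 3: the leading term.* Let $\Pi$ average over independent rotations of the rows. It is a contraction in $L^1$ and an orthogonal projection in $L^2$, and $\Pi f$ is the density of $\bar F_j$. It remains to compute $(I-\Pi)f_0$.

The polynomial $f_0$ is the orthogonal sum of the components
$$\mathbb E_a\prod_i\frac{\mu_{k_i}}{k_i!}\mathrm{He}_{k_i}(\langle a,y_i\rangle),\qquad\sum_ik_i\le k_0.$$
Such a component has squared norm $\mathbb E\rho^{\sum_ik_i}\prod_i\mu_{k_i}^2/k_i!$. There are three types of nonzero component.

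- Those with at most one nonzero $k_i$ are fixed by $\Pi$.
- Those with exactly two nonzero $k_i$, both equal to $t$, contribute $(\kappa^2/t!^2)\sum_{i<i'}h(y_i,y_{i'})$ to $(I-\Pi)f_0$.
- All others have at least two nonzero $k_i$ and total degree at least $2t+1$.

By (8), the squared norms of the third type sum to at most
$$Cd^{-(2t+1)\varepsilon}\big[(1+K(\rho_0))^n-1-nK(\rho_0)\big]\le Cd^{-\varepsilon}/m^2.$$
Together with (4), this proves the lemma. ∎

## D Additional Theoretical Results

The lower bound on $s$ in Assumption 1 cannot be dropped. Below $\sqrt d$, a single shared concept produces an outlying cosine, and the optimal power follows a Poisson law.

**Proposition 2 (Very sparse concepts).** *Consider the activations of Example 2, with $1\le s\le d^{1/2-\varepsilon}$, $ms/d^2\to\infty$ and $m\le d^{C_0}$. Suppose $n^2s^2/(2m)\to\lambda\in(0,\infty)$. The optimal power of level-$\alpha$ tests based on normalized embeddings tends to $1-(1-\alpha)e^{-\lambda}$. It is attained by rejecting for large $\max_{i<i'}|\langle u_i,u_{i'}\rangle|$.*

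## E Proofs

### E.1 Proof of Theorem 1 and Theorem 2(a)

**Hybrid laws.** For $S\subseteq[m]$, let $H(S)$ be the following law. Row $i$ uses the dictionary $(a_{ij})_j$. For $j\in S$, the vectors $a_{1j},\dots,a_{nj}$ equal one uniform vector. All other $a_{ij}$ are independent and uniform. Thus $H(\emptyset)=\mathbb P_0$ and $H([m])=\mathbb P_1$.

For $J$ disjoint from $S$, define
$$\Delta_JH(S)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}H(S\cup J').$$
For every $r\ge1$,
$$\mathbb P_1=\sum_{|J|<r}\Delta_JH(\emptyset)+\sum_{|J|=r}\Delta_JH([\min J-1]).\tag{9}$$
For $r=1$ this is a telescoping sum. The induction step is the identity
$$\Delta_JH([\min J-1])=\Delta_JH(\emptyset)+\sum_{j<\min J}\Delta_{J\cup\{j\}}H([j-1]).$$

**Factorization.** Fix $q=|J|\ge1$, and define $F_j,\bar F_j$ with $\eta=\delta/q$. Let $\mathcal R_{S,J}$ be the law of the matrix with rows
$$\sum_{j\notin J}z_{ij}a_{ij}+\mathcal N\Big(0,\,(1-\delta)I-\sum_{j\notin J}v_ja_{ij}a_{ij}^\top\Big).$$
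We omit the Gaussian term when its covariance is not positive semidefinite.

By Lemma 1, outside a negligible event we have $\sum_jv_ja_{ij}a_{ij}^\top\preceq(1-\delta)I$ in every row. In that case, the covariance above and the $q$ covariances $\eta I-v_ja_{ij}a_{ij}^\top$ add up to the covariance in Definition 1. So, up to a measure of negligible norm,
$$\Delta_JH(S)=\Big(\mathop{\ast}_{j\in J}(F_j-\bar F_j)\Big)*\mathcal R_{S,J}.\tag{10}$$
The total variation norm is submultiplicative under convolution, and $\mathcal D$ commutes with convolution. With $\omega_J=\prod_{j\in J}\omega_j$, Lemma 5 therefore gives
$$\|\Delta_JH(S)-\omega_J(\mathcal D^q\gamma_\delta)*\mathcal R_{S,J}\|=o(m^{-q}).\tag{11}$$

**Reduction to disjoint pairs.** Expand $\mathcal D^q$ into products $\mathcal D_{e_1}\cdots\mathcal D_{e_q}$. Let $\mathcal D^{[q]}$ collect the products whose pairs are disjoint.

Each measure $\mathcal D_{e_1}\cdots\mathcal D_{e_q}\gamma_\delta$ is the convolution of the measures $\mathcal D_{e_l}\gamma_\eta$. Its density relative to $\gamma_\delta$ is thus a conditional expectation of a product of $q$ independent factors from (4). So it has $L^2$ norm $O(d^{-tq/2})$.

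This density depends only on the rows in $e_1\cup\dots\cup e_q$, and has mean zero in each of them. Terms with different unions are therefore orthogonal. Overlapping pairs give $O(n^{2q-1})$ unions, each with $O(1)$ terms. By (6),
$$\omega_J\|(\mathcal D^q-\mathcal D^{[q]})\gamma_\delta\|=O(m^{-q}n^{-1/2}).$$
Hence (11) also holds with $\mathcal D^{[q]}$ in place of $\mathcal D^q$.

**The remainder.** By (4) and Lemmas 2 and 3,
$$\|\mathcal D^{[r]}\gamma_\delta\|\le\big(\delta^{-t}\sqrt N\|h\|_2\big)^r\big(\sqrt{r!}+o(1)\big).$$
Also $\sum_{|J|=r}\omega_J\le(\sum_j\omega_j)^r/r!$. For fixed $r$, the last sum in (9) therefore has norm at most
$$\frac{(C\theta)^r}{\sqrt{r!}}+o(1),\tag{12}$$
where $C$ does not depend on $r$. The case $r=1$ is Theorem 2(a).

**The main terms.** When $S=\emptyset$, the rows are independent. So $\gamma_\delta*\mathcal R_{\emptyset,J}=\nu_J^{\otimes n}$ for a rotation-invariant law $\nu_J$.

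We check that $|y|^2/d\to1$ under $\nu_J$, uniformly in $J$. Write $y=\sum_{j\notin J}z_ja_j+\xi$.

- The sum $\sum_{j\notin J}z_j^2$ has mean $\sum_{j\notin J}v_j$ and variance $O(d^2/s)$.
- Given the dictionary, and outside a negligible event, $|\xi|^2$ has mean $d-\sum_{j\notin J}v_j$ and variance at most $2d$.
- The sum of the cross terms in $|y|^2$ has mean zero and variance $O(d)$.

So Lemma 3(b) applies to each of the disjoint pairs in $\mathcal D^{[q]}$. Let $W_q$ be built from the kernel $\bar h/\|\bar h\|_2$. After the rows are normalized, $\mathcal D^{[q]}\nu_J^{\otimes n}$ has density
$$c_{\nu_J}^q\big(\sqrt N\|\bar h\|_2\big)^qW_q.$$
The numbers $\omega_j\sqrt N\|\bar h\|_2$ are each $O(1/m)$. By Lemma 3(a), their sum is
$$(1+o(1))\,\frac{\sum_j\kappa_j^2}{t!}\sqrt{\frac N{D_t}}=\theta+o(1).$$
Their $q$-th elementary symmetric polynomial is therefore $\theta^q/q!+o(1)$.

**Conclusion.** Normalizing the rows cannot increase total variation. Since $\theta$ is bounded, (9), (11), (12) and Lemma 2 give, for every fixed $r$,
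$$\limsup_{d\to\infty}\Big\|L-\sum_{q<r}\frac{\theta^q}{q!}\mathrm{He}_q(W_1)\Big\|_1\le\frac{C^r}{\sqrt{r!}}.$$
The series $\sum_q\theta^q\mathrm{He}_q(w)/q!$ converges to $e^{\theta w-\theta^2/2}$ locally uniformly, and $W_1\Rightarrow\zeta$. Letting $r\to\infty$ shows that $L-e^{\theta W_1-\theta^2/2}\to0$ in probability. By Lemma 3(a) and the orthogonality of distinct pairs, $\|W_1-T\|_2\to0$. This proves the expansion of $\log L$.

Along any subsequence on which $\theta$ converges, $L$ has a positive limit in law with mean one. Le Cam's first lemma gives mutual contiguity, and his third lemma gives the limit of $T-\theta$ under $\mathbb P_1$. The Neyman–Pearson lemma gives (2). Finally, the resampled critical value of $T$ tends to $\Phi^{-1}(1-\alpha)$ in probability, so Algorithm 1 attains (2). ∎

### E.2 Proof of Theorem 2(b) and (c)

By the addition formula, the kernel of $Q$ is $k(x,x')=\langle\psi(x),\psi(x')\rangle$, where $\psi$ is a vector of homogeneous harmonic polynomials of degree $t$. Fix a feasible dictionary. The $t$-th moment tensor of $x$ is that of $\mathcal N(0,I)$ plus $\sum_j\kappa_ja_j^{\otimes t}$. Since $\psi$ has Gaussian mean zero,
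$$\Lambda:=|\mathbb E\psi(x)|^2=\sum_{j,l}\kappa_j\kappa_l\,\phi_t(\langle a_j,a_l\rangle),\qquad\mathbb EQ=N\Lambda.$$

For a random dictionary, the double sum has mean $\sum_j\kappa_j^2$ and variance at most $2(\sum_j\kappa_j^2)^2/D_t$. With probability tending to one, the dictionary is therefore feasible and
$$\Lambda\ge\tfrac12\sum_j\kappa_j^2.\tag{13}$$
In case (c), the minimum of $\phi_4$ is $-6/((d+4)(d-1))\ge-6/d^2$. By Cauchy–Schwarz, $\Lambda\ge(1-6m/d^2)\sum_j\kappa_j^2$, so (13) always holds. It remains to prove consistency uniformly over feasible dictionaries that satisfy (13).

Rosenthal's inequality states that $\mathbb E(\sum X_j)^8\le C[(\sum\mathbb EX_j^2)^4+\sum\mathbb EX_j^8]$ for independent centered $X_j$. Since $z_j^2\le\sqrt d$ for large $d$, it gives
$$\mathbb E\langle x,w\rangle^8\le C\Big(|w|^8+d^{3/2}\sum_jv_j\langle a_j,w\rangle^8\Big).$$
We use this three times.

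- Averaging over a Gaussian $w$ gives $\mathbb E|x|^8=O(d^4)$.
- Taking $w=a_l$ and using feasibility gives $\mathbb E\langle x,a_l\rangle^8=O(d^{3/2})$.
- Taking $w=x'$, an independent copy of $x$, then gives $\mathbb E\langle x,x'\rangle^8=O(d^4)$.

Since $|k|\le C(|\langle x,x'\rangle|^t+d^{-t/2}|x|^t|x'|^t)$, we get $\mathbb Ek^2=O(d^t)$. Moreover,
$$\mathbb E\langle\psi(x),\mathbb E\psi\rangle^2\le\Lambda\,\|\mathbb E\psi\psi^\top\|_F=\Lambda\,(\mathbb Ek^2)^{1/2}.$$
Thus $\operatorname{Var}Q\le C(n^2d^t+n^3\Lambda d^{t/2})$. By (13), $n\Lambda d^{-t/2}\to\infty$. Chebyshev's inequality gives $Q/(nd^{t/2})\to\infty$ in probability.

A resampled copy of $Q$ has second moment $N(\mathbb E|x|^{2t})^2/D_t=O(n^2d^t)$. So $Q$ exceeds all $N_{\rm res}$ copies with probability tending to one. ∎

### E.3 Proof of Proposition 1

Sort the numbers $x_i^\top\Omega x_i$. By Hadamard's inequality, the product of the $d$ smallest is at least $c\det\Omega$. The $d$-th smallest is at least $c$, because any $d$ of the vectors form a basis and $\operatorname{tr}\Omega=d$. Here $c>0$ depends on the data. Hence (3) is at most a constant times $\det(\Omega)^{(n-2d-1)/2}$, which is bounded on a bounded domain.

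Let $\mathcal G=\{g:|\det g|=1\}$. Its Haar measure $dg$ is invariant under left and right multiplication and under inversion. In the coordinates $g=O\Omega^{1/2}\det(\Omega)^{-1/(2d)}$, it is proportional to $\det(\Omega)^{-(d+1)/2}\,dO\,d\Omega$. So Algorithm 2 draws $g$ with density proportional to $\prod_i|gx_i|^{-d}$, and returns $g\cdot x:=(gx_i/|gx_i|)_i$. Right invariance gives the invariance claim.

The map $u\mapsto g\cdot u$ has Jacobian $\mathcal J(g,u)=\prod_i|gu_i|^{-d}$. Let $Z(u)=\int\mathcal J(g,u)\,dg$. The chain rule gives $Z(u)=Z(g\cdot u)\,\mathcal J(g,u)$. Substituting $u'=g\cdot u$,
$$\frac{\mathcal J(g,u)}{Z(u)}\,dg\,du=\frac{dg\,du'}{Z(g^{-1}\cdot u')}=\frac{\mathcal J(g^{-1},u')}{Z(u')}\,dg\,du'.$$
So $(u',g^{-1})$ has the same law as $(u,g)$, which gives exchangeability. ∎

### E.4 Proof of Theorem 3

By Proposition 1, we may take the input to be $u$. By the contiguity proved in E.1, it suffices to work under $\sigma^{\otimes n}$.

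**Regular samples.** Call $u$ regular if:

1. $(d/n)\sum_iu_iu_i^\top\preceq3I$;
2. $\sum_i(u_i^\top Mu_i)^2\le C(n/d^2+\log d)\|M\|_F^2$ for every traceless symmetric $M$;
3. for every unit $w$, at least $3n/4$ indices satisfy $\langle u_i,w\rangle^2\ge c/d$.

The coefficient in condition 2 is $o(n/d)$.

The matrix Chernoff bound [21] says that a sum $\Sigma$ of independent positive semidefinite $k\times k$ matrices of norm at most one satisfies $\|\Sigma\|_{\rm op}\le2\|\mathbb E\Sigma\|_{\rm op}+2\log k$ with probability at least $1-1/k$. Applied to $u_iu_i^\top$, it gives condition 1. Applied to the outer squares of the vectors $u_iu_i^\top-I/d$, whose covariance has norm $2/(d(d+2))$, it gives condition 2. Condition 3 follows from the uniform law of large numbers for slabs, which have VC dimension $O(d)=o(n)$. So $u$ and $u'$ are both regular with probability tending to one.

**Localization.** Suppose both are regular, and let $w_i=u_i^\top\Omega u_i$. By condition 1, at least half of the $w_i$ are at most $6$. Condition 3 for $u$ and condition 1 for $u'$ give
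$$\frac c{24}I\preceq\frac dn\sum_i\frac{u_iu_i^\top}{w_i}\preceq3\Omega^{-1}.$$
Hence $\Omega\preceq CI$. Exchanging the roles of $u$ and $u'$ gives $\Omega':=d\,O\Omega^{-1}O^\top/\operatorname{tr}\Omega^{-1}\preceq CI$.

Condition 2 with $M=\Omega-I$ now gives $\sum_i(w_i-1)^2=o(n)$. The same holds for $w_i'=u_i'^\top\Omega'u_i'=d/(w_i\operatorname{tr}\Omega^{-1})$. Some index therefore has $w_i,w_i'\ge1/2$, so $\operatorname{tr}\Omega^{-1}\le4d$. It follows that $\Omega$ lies in the convex set
$$\mathcal K=\{\Omega:\operatorname{tr}\Omega=d,\;C_1^{-1}I\preceq\Omega\preceq C_1I\}$$
for an absolute constant $C_1$.

**Concentration.** Let $u$ be regular and $\Omega\in\mathcal K$. In a traceless direction $M$, the negative logarithm of (3) has second derivative
$$\frac{n-d-1}2\operatorname{tr}\big[(\Omega^{-1}M)^2\big]-\frac d2\sum_i\frac{(u_i^\top Mu_i)^2}{w_i^2}\ge cn\|M\|_F^2.$$
The Brascamp–Lieb inequality [22] gives $\operatorname{Var}f\le\mathbb E|\nabla f|^2/\lambda$ for a density $e^{-V}$ on a convex set with $\nabla^2V\succeq\lambda I$. We apply it to (3) restricted to $\mathcal K$, with $f(\Omega)=T(u')$.

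Put $k=\sqrt{D_t}\,\phi_t$ and $c_{ii'}=\langle u_i,u_{i'}\rangle$. The gradient of $f$ at $\Omega=I$ is
$$\Gamma(u)=\frac1{2\sqrt N}\sum_{i<i'}k'(c_{ii'})\big[u_iu_{i'}^\top+u_{i'}u_i^\top-c_{ii'}(u_iu_i^\top+u_{i'}u_{i'}^\top)\big].$$
Perturbing $\Omega$ by $M$ amounts to perturbing $I$ by $\Omega^{-1/2}M\Omega^{-1/2}$ for the whitened sample. So $|\nabla f(\Omega)|\le C_1\|\Gamma(u')\|_F$ on $\mathcal K$.

Under $\sigma^{\otimes n}$, the conditional mean of a summand given $u_i$ is
$$\mathbb E[k'(\rho)\rho(1-\rho^2)]\Big(u_iu_i^\top-\frac{I-u_iu_i^\top}{d-1}\Big).$$
Integration by parts turns the scalar factor into $\mathbb E[k(\rho)(d\rho^2-1)]$. This vanishes because $t\ge3$. The summands are therefore orthogonal, and $\mathbb E\|\Gamma\|_F^2\le4\,\mathbb Ek'(\rho)^2=O(d)$.

Let $u',u''$ be conditionally independent outputs given $u$. Each has law $\sigma^{\otimes n}$. Let $\mathcal E$ be the event that $u$ is regular and both draws of $\Omega$ lie in $\mathcal K$. Then $\Pr(\mathcal E)\to1$, and
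$$\mathbb E\big[(T(u')-T(u''))^2\mathbf 1_{\mathcal E}\big]\le\frac Cn\,\mathbb E\|\Gamma(u')\|_F^2=O(d/n).$$
By invariance, Algorithm 2 has the same output law from $u'$ as from $u$. So $(u',u'')$ has the same law as $(u,u')$, and $T(u')-T(u)\to0$ in probability. ∎

### E.5 Proof of Theorem 4

Fix $\tau>0$, a concept $j$ and one output $\hat a$. Use the factorization behind (10) with $J=\{j\}$. Up to negligible total variation, the data equal $Y+Y'$, where $Y\sim F_j$ has direction $a_j$ and $Y'$ is independent of $(a_j,Y)$. Rescale as in Lemma 4.

In case (i), take $R=\tau^2d/32$. Since $nv=o(d)$, Lemma 4 gives $\Pr(\mathcal E_R^c)\le e^{-cs}$ and $\Psi_R(1)\le e^{\tau^2d/8}$. In case (ii), take $R=\infty$. Lemma 4(c) gives $nK(1)=o(d)$, so the same bound on $\Psi_R(1)$ holds.

If $Y$ were standard Gaussian and independent of $a_j$, Lemma 1 would give $\Pr(|\langle\hat a,a_j\rangle|\ge\tau)\le\sqrt2\,e^{-\tau^2d/4}$. Relative to that experiment, the true law restricted to $\mathcal E_R$ has density $f_{a_j,R}(Y)$, whose second moment is $\Psi_R(1)$. By Cauchy–Schwarz, the true probability is at most $2e^{-\tau^2d/16}$ plus a negligible term. A union bound over the concepts and the outputs finishes the proof. ∎

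### E.6 Proof of Proposition 2

Call it a *collision* when some concept is active in two rows. Since $np\to0$ and $m\binom n2p^2\to\lambda$, the probability of no collision tends to $e^{-\lambda}$. With probability tending to one:

- there are at most $2ns$ nonzero activations in total;
- there are at most $s\log^2d$ in each row;
- no two rows share two concepts, since $n^2m^2p^4=O(s^2/m)\to0$.

Condition on activations with these three properties. Lemma 1 and the factorization behind (10) still apply, because they do not involve $s$ or the values of the activations.

**No collision.** First make the directions of the unused concepts independent across rows, one concept at a time. Up to a negligible error, each step costs at most $\|f-\Pi f\|_2$, where $f=\mathbb E_a\prod_i\ell_0(\langle a,y_i\rangle)$. Put $K_0=(1-v^2\rho^2)^{-1/2}-1$, so that $0\le K_0\le2v^2\rho^2$. By (5), Lemma 1 and $nv^2=o(d)$,
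$$\|f-\Pi f\|_2^2=\mathbb E(1+K_0)^n-(1+\mathbb EK_0)^n\le\mathbb E[(nK_0)^2e^{nK_0}]=O(n^2v^4/d^2).$$
The total cost is $O(nd/m)=O(d/(s\sqrt m))=o(1)$.

Next, for each used concept, keep its direction in the row that uses it and give the other rows independent copies. Only the noise covariances change, and they are at least $\delta I$ outside a negligible event. The conditional Kullback–Leibler divergence is then at most
$$Cv^2\sum_i\Big\|\sum_{j\text{ used}}(a_ja_j^\top-a_{ij}a_{ij}^\top)\Big\|_F^2.$$
Its mean is $O(v^2n^2s)=O(d^2/(ms))=o(1)$, so this step costs $o(1)$ by Pinsker's inequality.

After both steps, the normalized rows have law $\sigma^{\otimes n}$. Given no collision, every test therefore rejects with probability within $o(1)$ of its size. This proves the upper bound on power.

**A collision.** Suppose rows $i$ and $i'$ share a concept. Then $\langle x_i,x_{i'}\rangle$ equals $\pm\beta d/s$ plus a term with second moment $O(d\log^4d)$. Both squared norms have mean $O(d\log^2d)$. So $|\langle u_i,u_{i'}\rangle|\ge1/(s\log^3d)$ with probability tending to one.

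By Lemma 1 and a union bound, the null critical value of the largest absolute cosine is $O(\sqrt{\log d/d})$, which is of smaller order. The power of that test therefore tends to $(1-e^{-\lambda})+\alpha e^{-\lambda}$. ∎
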